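# Extreme Binary Classification in Tail-Free Models: The Optimal False Negative Constant Is Quantized

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gruffaz, Fawad and Nevalainen obtain a false negative rate $o(1/n)$ from $n$ positive examples by assuming a nearly generalized Pareto tail. We determine what is possible under an arbitrary *tail-free* assumption. Such an assumption may restrict the law of the negatives and the region containing the positives, but not how the positives are spread in that region. Consider learners that eventually reject the negatives outside the region. We prove that the optimal worst-case value of $\limsup_n n\times(\text{false negative rate})$ is $1$, $\infty$, or a term of the sequence
$$c_0=0,\qquad c_{k+1}=e^{c_k-1}.$$
All these values occur. Box classifiers have constant $c_d$ on $d$ unbounded count features, and constant $1$ on real features in every dimension. In a tail-free model, a rate $o(1/n)$ can always be improved to a nearly exponential one.

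## 1 Introduction

A screening rule should clear as many negative cases as it can while almost never clearing a positive one. Positives are usually scarce. With $n$ of them, a threshold at their maximum misses a new positive with probability $1/(n+1)$ when the feature is continuous.

Gruffaz, Fawad and Nevalainen [1] call the task of reaching $o(1/n)$ *Extreme Binary Classification*. They add a margin to the maximum and justify it by Extreme Value Theory. They also note that their tail conditions are hard to check, that discrete features fall outside the approach, and that the bound is multiplied by the number of features used.

Can the tail conditions be exchanged for something else? One might assume instead that the classes are separated, that the negative law is known, or that the positives lie in a region of simple shape. We treat all assumptions of this kind at once. The answer involves the increasing sequence
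$$c_0=0,\quad c_1=1/e\approx0.368,\quad c_2\approx0.531,\quad c_3\approx0.626,\quad\dots,\quad c_k\uparrow1 .$$

**Contributions.** Our results concern i.i.d. data, tail-free models and consistent learners, as defined in Section 2.1.

- The optimal constant in front of $1/n$ lies in $\{c_0,c_1,\dots\}\cup\{1,\infty\}$. The value $0$ implies a nearly exponential rate, and the value $\infty$ excludes every rate (Theorem 1).
- For the box classifiers of [1], the constant is $c_d$ on $d$ unbounded count features and $1$ on real features. Simple algorithms attain it (Theorem 2).
- In both box models, no consistent learner meets the high-probability guarantee of [1] for all distributions, at any confidence level (Proposition 3).

## 2 Methodology

Section 2.1 defines the problem and Section 2.2 places it among earlier work. Section 2.3 recalls two tools, and Section 2.4 states the main theorem. Proofs are collected in Appendix A. We write $[k]=\{1,\dots,k\}$, and $\delta_x$ for the unit mass at $x$.

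### 2.1 Tail-free Extreme Binary Classification

Let $\mathcal X\subset\mathbb R^d$ be Borel. We observe $n$ positives with law $P_1$ and $N_0(n)$ negatives with law $P_0$, all independent. Here $N_0(n)\ge n$ is any fixed nondecreasing sequence.

A *learner* is a sequence of classifiers $\hat g_n:\mathcal X\to\{0,1\}$, jointly Borel in the test point, the data and an independent random seed. It *rejects* $x$ if $\hat g_n(x)=0$. Let $\rho_n(Q,x)$ be the probability of rejecting $x$ when the positives have law $Q$. Put
$$\alpha_n(Q)=\int\rho_n(Q,x)\,Q(dx),\qquad \beta_n(Q;G)=\int_G\bigl(1-\rho_n(Q,x)\bigr)\,P_0(dx).$$
Thus $\alpha_n=\alpha_n(P_1)$ is the false negative rate, and $\beta_n(P_1;G)$ is the part of the false positive rate incurred in $G$.

A **tail-free model** is any nonempty set $\mathcal M$ of pairs $(h,P_0)$, where $h\subset\mathcal X$ is nonempty and Borel. The pair $(P_1,P_0)$ is *admissible* if $P_1(h)=1$ for some $(h,P_0)\in\mathcal M$. The model can prescribe any family of regions, any family of negative laws, and any relation between the two.

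To exclude the classifier $\hat g_n\equiv1$, we ask the learner to clear eventually the negatives that a valid region would clear. It is **consistent** if
$$\beta_n(P_1;h^c)\to0\qquad\text{whenever }(h,P_0)\in\mathcal M\text{ and }P_1(h)=1 .$$
No speed of convergence is required. The optimal constant is
$$\kappa(\mathcal M)=\inf_{\text{consistent learners}}\ \sup_{\text{admissible }(P_1,P_0)}\ \limsup_{n\to\infty}\,n\alpha_n ,$$
with $\inf\emptyset=\infty$. As in [1], the distribution stays fixed while $n$ grows.

### 2.2 Related works

**Threshold adaptation.** The umbrella algorithm [2] and conformal prediction [3] use ranks, and without randomization they stop at $1/(n+1)$. Tail models are used to go further in [1] and [4]. Vovk [5] shows that for i.i.d. data, calibrating over finitely many thresholds lowers the floor, down to about $1/(en)$ for one threshold. Lemma 2 is a form of his calculation. We prove that the resulting constants are optimal over all consistent learners, and that a tail-free model can have no other constant below $1$.

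**Learning curves.** Lower bounds for a fixed distribution go back to [6, 7]. For the total error in the realizable case, Bousquet et al. [8] prove that the optimal rate is exponential, linear or arbitrarily slow. The linear constant is determined in [9] up to a universal factor, and can be arbitrarily large. The agnostic case is treated in [10], and uniform guarantees for learning from positive examples in [11, 12]. We ask for a rate on false negatives only, and obtain exact constants. We know of no earlier result that determines their possible values.

**Techniques.** Our use of Baire's theorem is a probabilistic relative of the locking sequences of Blum and Blum [13]. The induction on $k$ resembles the hierarchy for list identification in [14], and Pitt [15] found a different discrete hierarchy, of success probabilities, in inductive inference. We borrow voting over batches from [8]. The proof of Theorem 1(b) uses Hanneke's idea of adjoining sample points until few more can be added [16], a sample compression count [17], and testing in a fixed order [18].

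### 2.3 Background on Baire category and calibration

Laws on $\mathcal X$ form a complete metric space under $\|Q-Q'\|=\sup_B|Q(B)-Q'(B)|$. All topological terms for sets of laws refer to this metric. Since $|\rho_m(Q,x)-\rho_m(Q',x)|\le m\|Q-Q'\|$, both $\alpha_m$ and $\beta_m(\cdot\,;G)$ are continuous. By Baire's theorem, a nonempty relatively open subset of a closed set of laws is not meagre in that set.

**Lemma 1.** *Let $\mathcal Q$ be a closed set of laws, let $V\subset\mathcal Q$ be relatively open, and let $f_m:\mathcal Q\to\mathbb R$ be lower semicontinuous. Suppose that $\{Q\in V:\limsup_m f_m(Q)<c\}$ is not meagre in $\mathcal Q$. Then there are a nonempty open $V'\subset V$, an integer $N$ and a rational $r<c$ such that $f_m\le r$ on $V'$ for all $m\ge N$.*

To *calibrate* nested regions $R_0\subset\dots\subset R_k$, draw $n'$ fresh positives. Let $\hat l$ be the largest $l\in[k]$ such that $R_l$ contains none of them, with $\hat l=0$ if there is no such $l$. Reject $R_{\hat l}$.

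**Lemma 2.** *For every $P_1$, we have $\mathbb E\,P_1(R_{\hat l})\le P_1(R_0)+c_k/n'$.*

### 2.4 The optimal constant

**Theorem 1.** *Let $\mathcal M$ be a tail-free model.*

*(a) Let $k\ge0$. Suppose that a consistent learner has $\limsup n\alpha_n<c_{k+1}$ for every admissible pair. Then some consistent learner has $\limsup n\alpha_n\le c_k$ for every admissible pair. If $k=0$, then for any prescribed $\omega_n\to\infty$ it can be chosen so that $\alpha_n=O(e^{-n/\omega_n})$ for every admissible pair.*

*(b) Suppose that, for some sequence $\phi_n\to0$, a consistent learner has $\alpha_n=O(\phi_n)$ for every admissible pair. Then some consistent learner has $\alpha_n\le1/(n-\sqrt n)$ for all $n\ge2$ and all pairs, admissible or not.*

*Consequently*
$$\kappa(\mathcal M)\in\{c_0,c_1,c_2,\dots\}\cup\{1,\infty\},$$
*and the infimum defining $\kappa(\mathcal M)$ is attained when it is finite.*

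The constants in $O(\cdot)$ may depend on the pair.

**Remark 1.** The guarantee in [1] concerns the conditional rate $\alpha_n^*=P_1(\hat g_n=0)$. The conclusion of (a) with $k=0$ also holds if a consistent learner has $n\alpha_n^*\to0$ in probability for every admissible pair.

The recursion for $c_k$ comes from the next lemma. Fix a learner and $P_0$. Call a nonempty closed set of laws $\mathcal Q$ **$c$-hard** if
$$\sup_{Q\in V,\ m\ge N}m\alpha_m(Q)\ge c\qquad\text{for every nonempty open }V\subset\mathcal Q\text{ and every }N.$$
Every such set is $0$-hard. If $\mathcal Q$ is $c$-hard, Lemma 1 shows that $\limsup m\alpha_m(Q)\ge c$ outside a meagre subset of $\mathcal Q$.

**Lemma 3.** *Let $\mathcal Q$ be $c_j$-hard, and suppose that $\beta_m(Q;h^c)\to0$ outside a meagre subset of $\mathcal Q$. Put $u=1-c_j$. Fix a nonempty open $V\subset\mathcal Q$, an integer $N$, a number $r<c_{j+1}$ and $\eta>0$. Then there are $m\ge N$, $Q\in V$ and a Borel set $E\subset h^c$ with $P_0(h^c\setminus E)\le\eta$ such that*
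$$m\,\alpha_m\Bigl(\bigl(1-\tfrac um\bigr)Q+\tfrac um\,\nu\Bigr)>r\qquad\text{for every law }\nu\text{ on }E .$$

Informally, we add mass $u/m$ where the learner is obliged to reject. With probability about $e^{-u}$ this mass goes unseen, and the learner makes both its old errors and the new ones. The constant rises from $c_j$ to $\max_u e^{-u}(c_j+u)=c_{j+1}$.

The proof of Theorem 1(a) turns this lower bound into an algorithm. The new learner rejects $x$ when adding $x$ to the positives would make the old learner violate a bound that it obeys on the genuine positives.

## 3 Examples

A *box* is a nonempty set $\mathcal X\cap\prod_{i\le d}[a_i,b_i]$, where infinite endpoints are allowed. These are the acceptance regions of the multidimensional method of [1]. The *box model* consists of all pairs $(h,P_0)$ with $h$ a box and $P_0$ arbitrary.

The lower bounds need only one negative law, which may be known to the learner.

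- For $\mathcal X=\mathbb N^d$, take any $P_0$ with full support, and put $h_*=\mathbb N^d$.
- For $\mathcal X=\mathbb R^d$, take $P_0$ uniform on $[0,1]^d$, and put $h_*=[0,\frac12]\times[0,1]^{d-1}$.

Let $\mathcal D(h)$ be the closed set of laws $Q\ll P_0$ with $Q(h)=1$.

**Theorem 2.**

*(a) The box model has $\kappa=c_d$ on $\mathbb N^d$ and $\kappa=1$ on $\mathbb R^d$. In both cases, with $P_0$ as above, every consistent learner has $\limsup n\alpha_n\ge\kappa$ for all $P_1$ outside a meagre subset of $\mathcal D(h_*)$.*

*(b) On $\mathbb R$, the model of intervals $h$ with $P_0(h)=0$ has $\kappa=0$.*

*(c) On $[0,1]$, the model of countable sets $h$ with $P_0$ uniform has $\kappa=\infty$.*

Every value allowed by Theorem 1 therefore occurs.

**Remark 2.** The lower bounds on $\kappa$ in (a) persist if consistency is weakened to $\limsup\beta_n(P_1;\mathcal X)\le P_0(h)$ for every box $h$ with $P_1(h)=1$.

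**Proposition 3.** *In either box model, with $P_0$ as above, every consistent learner satisfies*
$$\limsup_n\ \mathbb P(n\alpha_n^*>u)\ge e^{-u}\qquad\text{for all }u>0,$$
*for all $P_1$ outside a meagre subset of $\mathcal D(h_*)$.*

Letting $u\downarrow0$, any bound $o(1/n)$ on $\alpha_n^*$ fails for these laws with probability tending to one along a subsequence.

**Algorithm for count features.** Let $a_i,b_i$ be the coordinatewise minima and maxima of the first $\lfloor\sqrt n\rfloor$ positives. Order the features so that $b_{\sigma(1)}\le\dots\le b_{\sigma(d)}$. Calibrate, on the remaining positives, the regions
$$R_0=\bigcup_{i\le d}\{x:x^i<a_i\},\qquad R_l=R_0\cup\bigcup_{i\le l}\{x:x^{\sigma(i)}>b_{\sigma(i)}\},\quad l\in[d].$$

**Algorithm for real features.** Apply $\arctan$ to each coordinate and form the smallest box containing the first $\lfloor\sqrt n\rfloor$ positives. Reject the points that are farther from this box than every remaining positive. This is split conformal prediction [3].

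**Discussion.** The optimal constant does not grow in proportion to the number of features. For five count features, the number retained for the Corruption data in [1], it is $c_5\approx0.732$. The bad laws are also dense. On $\mathbb R^d$ they come arbitrarily close to the uniform law on $h_*$, whose marginals have exact generalized Pareto tails.

**Limitations.** The lower bounds hold along a subsequence of sample sizes. The general learners of Theorem 1 are not computationally efficient, and we give no combinatorial formula for $\kappa$ in a general model. The assumptions of [1] restrict $P_1$ itself, so our results do not contradict its theorem.

## 4 Conclusion

For consistent learners in a tail-free model, $o(1/n)$ is never the best that can be said about false negatives. Either a nearly exponential rate is attainable, or every such learner has $\limsup n\alpha_n\ge1/e$ for some fixed distribution. Box classifiers on real features or unbounded counts are in the second case when the classes may overlap.

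## A Proofs

### A.1 Proofs of Lemmas 1–3

**Lemma 1.** The sets $F_{N,r}=\bigcap_{m\ge N}\{f_m\le r\}$ are closed. The countably many sets $V\cap F_{N,r}$ with $r<c$ rational cover a non-meagre set. So the closure of one of them has nonempty interior $V''$. Then $V''\subset F_{N,r}$, and $V''$ meets $V$. Take $V'=V''\cap V$. ∎

**Lemma 2.** Put $u_l=n'P_1(R_l\setminus R_{l-1})$. For $l\ge1$, the event $\hat l\ge l$ says that $R_l$ contains no calibration point. Its probability is at most $e^{-(u_1+\dots+u_l)}$. Hence
$$n'\bigl(\mathbb E\,P_1(R_{\hat l})-P_1(R_0)\bigr)\le\sum_{l=1}^ku_le^{-(u_1+\dots+u_l)} .$$
By induction on $k$, the sum is at most $e^{-u_1}(u_1+c_{k-1})\le e^{c_{k-1}-1}=c_k$. ∎

**Lemma 3.** Decrease $\eta$ so that $\eta<1/2$ and $c_{j+1}(1-2\eta)>r$. By Lemma 1, there is a nonempty open $V'\subset V$ on which $\beta_m(\cdot\,;h^c)\le\eta^2$ for all large $m$. By hardness, there are arbitrarily large $m$, and $Q\in V'$, with $m\alpha_m(Q)\ge c_j-\eta$.

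Let $E=\{x\in h^c:\rho_m(Q,x)\ge1-\eta\}$. Markov's inequality gives $P_0(h^c\setminus E)\le\eta$. For $Q'=(1-u/m)Q+(u/m)\nu$ we have $\rho_m(Q',x)\ge(1-u/m)^m\rho_m(Q,x)$. Therefore
$$m\alpha_m(Q')\ge\Bigl(1-\frac um\Bigr)^{m+1}\bigl(m\alpha_m(Q)+u(1-\eta)\bigr)\ge\Bigl(1-\frac um\Bigr)^{m+1}(1-2\eta).$$
The right side tends to $c_{j+1}(1-2\eta)>r$. ∎

### A.2 Certificates

Both parts of Theorem 1 use the following construction. Let $Z_i\sim P_1$ and $W_i\sim P_0$, $i\ge1$, be independent. We call them *anchors*, and write $S=(Z_i,W_i)_{i\ge1}$ and $D_Z=\{Z_1,Z_2,\dots\}$. A learner will read only the first $t$ anchors of each kind. The others exist only in the analysis.

A *certificate* consists of an integer $\ell$ and countably many functions of the form
$$f(y_1,\dots,y_p)=\int F(Z_{1:\ell},W_{1:\ell},y_{1:p},w_{1:q})\,P_0^{q}(dw).$$
Here $p$, $q$ and $F$ may vary with $f$. Each $F$ is bounded and Borel, and does not depend on $(P_1,P_0)$. A set $D$ *passes* the certificate if $f(y)\le0$ for all these $f$ and all $y\in D^p$. The *region* of the certificate is
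$$O=\{x:\ D_Z\cup\{x\}\text{ does not pass}\}.$$

**Lemma 4.** *(i) If $D_Z$ does not pass, then $O=\mathcal X$. Almost surely on the event that $D_Z$ passes, $P_1(O)=0$.*

*(ii) From $Z_{1:t}$, $W_{1:t}$ and $t$ further negatives one can construct a region $\hat O_t$ such that, for all $S$ and $x$,*
$$x\notin O\ \Rightarrow\ \mathbb P(x\in\hat O_t\mid S)\le\theta_t:=te^{-t^{3/8}/4},\qquad x\in O\ \Rightarrow\ \mathbb P(x\in\hat O_t\mid S)\to1 .$$

*Proof.* (i) Subsets of a passing set pass, which gives the first claim. Let $X\sim P_1$ be independent of $S$. Inserting $X$ after $Z_\ell$ changes neither the law of $S$ nor the first $\ell$ anchors. So the event that $D_Z\cup\{X\}$ passes has the same probability as the larger event that $D_Z$ passes. The two events agree almost surely.

(ii) Substitute anchors $Z_i$, or the point $x$, for the arguments of each $f$ in all possible ways. This yields a list $f_1(S,x),f_2(S,x),\dots$ with $O=\bigcup_l\{x:f_l(S,x)>0\}$. Let the integer $L_l\ge1$ bound the corresponding $|F|$, the number $q$, and every anchor index involved.

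For each $l\le t$ with $L_l\le t^{1/8}$, split the further negatives into $\lfloor t/L_l\rfloor\ge t^{7/8}/2$ blocks of length $L_l$. Let $\hat f_l$ be the average of $F$ over these blocks. Let $\hat O_t$ be the union of the sets $\{x:\hat f_l>t^{-1/8}\}$.

If $f_l(S,x)\le0$, Hoeffding's inequality gives $\mathbb P(\hat f_l>t^{-1/8}\mid S)\le e^{-t^{3/8}/4}$. Summing over $l\le t$ proves the first implication. If $f_l(S,x)>0$ for some $l$, the law of large numbers proves the second. ∎

Call a certificate *accepted* if $Z_1\notin\hat O_t$. Since $Z_1\in O$ exactly when $D_Z$ does not pass, Lemma 4(ii) gives:

**(A)** Given $S$, with probability tending to one, a fixed certificate is accepted if and only if $D_Z$ passes it.

We also need a countable description of neighbourhoods. A *base* is a finitely supported sequence $\lambda$ of nonnegative rationals with sum $|\lambda|<1$. For a law $\mu$, put
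$$Q_{\lambda,\mu}=\sum_i\lambda_i\delta_{Z_i}+(1-|\lambda|)\mu .$$
Let $\mathcal Q_Z$ be the closed set of laws on $D_Z$, and let
$$K_\lambda=\{Q_{\lambda,\mu}:\mu\in\mathcal Q_Z\}=\Bigl\{Q\in\mathcal Q_Z:\ Q\ge\sum_i\lambda_i\delta_{Z_i}\Bigr\}.$$

**(B)** Each $K_\lambda$ has nonempty interior in $\mathcal Q_Z$, and each nonempty open subset of $\mathcal Q_Z$ contains some $K_\lambda$.

Indeed, $K_\lambda$ is defined by finitely many lower bounds on atoms, and all can hold strictly because $|\lambda|<1$. Conversely, any $Q=\sum_iq_i\delta_{Z_i}$ lies in $K_\lambda$ for bases $\lambda\le q$ with $|\lambda|$ arbitrarily close to $1$. The diameter of $K_\lambda$ is at most $1-|\lambda|$.

An *empirical law on $D$* is a law $\mu=p^{-1}\sum_{i\le p}\delta_{y_i}$ with $y\in D^p$. For countable $D$, these are dense among the laws on $D$. For such $\mu$, the quantity $\rho_m(Q_{\lambda,\mu},x)$ is a finite combination of rejection probabilities with fixed training positives. Each of these is the integral of a known bounded function against $P_0^{N_0(m)}$. The conditions used below are therefore certificates.

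### A.3 Proof of Theorem 1(a)

In this subsection and the next, $\rho_m$, $\alpha_m$ and $\beta_m$ refer to the given learner. Fix $(h,P_0)\in\mathcal M$ and $P_1$ with $P_1(h)=1$. Almost surely $D_Z\subset h$, so every law in $\mathcal Q_Z$ is admissible with $P_0$. The learners we construct do not depend on $h$, $P_0$ or $P_1$.

**Step 1: the level of a distribution.** A *level-$j$ certificate* is indexed by a base $\lambda$, an integer $N$ and a rational $r<c_{j+1}$. A set $D$ passes it if
$$m\alpha_m(Q_{\lambda,\mu})\le r\quad\text{for all }m\ge N\text{ and all empirical laws }\mu\text{ on }D.$$
For countable $D$, continuity extends this inequality to all laws $\mu$ on $D$. A level-$j$ certificate also belongs to every higher level.

By (B), $D_Z$ passes some level-$j$ certificate if and only if $\mathcal Q_Z$ is not $c_{j+1}$-hard. Let $J$ be the least such $j$. The hypothesis and Lemma 1 give $J\le k$ almost surely.

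The first description of $J$ shows that it is measurable, and the second shows that it depends only on the set $D_Z$. The Hewitt–Savage law states that a measurable function of an i.i.d. sequence that is invariant under finite permutations is almost surely constant. Hence $J=j^*$ almost surely, for a constant $j^*\le k$. In particular, $\mathcal Q_Z$ is almost surely $c_{j^*}$-hard.

**Step 2: every level-$j^*$ certificate has $P_0(h^c\setminus O)=0$ almost surely.** Let its index be $(\lambda,N,r)$. Choose a rational $\tau>1$ with $\tau|\lambda|<1$, and $N'\ge N$ with $(1-1/N')\tau\ge1$. Apply Lemma 3 to $\mathcal Q_Z$, the interior of $K_{\tau\lambda}$, and $N'$, $r$, $\eta$. It gives $m$, $Q$ and $E$.

For $x\in E$, the law $Q'=(1-u/m)Q+(u/m)\delta_x$ satisfies $Q'\ge\sum_i\lambda_i\delta_{Z_i}$. So $Q'=Q_{\lambda,\mu}$ for a law $\mu$ on $D_Z\cup\{x\}$. Since $m\alpha_m(Q')>r$, we have $x\in O$. Thus $P_0(h^c\setminus O)\le\eta$, and $\eta$ is arbitrary.

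**Step 3: one region for each level.** Fix an enumeration of the level-$j$ certificates. Let $B_t^j$ be the set $\hat O_t$ of the first accepted certificate among the first $t$, or $\emptyset$ if there is none.

Suppose $j^*\le j\le k$. Almost surely there is a first level-$j$ certificate that $D_Z$ passes. By (A), it is the one selected with probability tending to one. Its region $O$ is almost surely $P_1$-null, so Fubini's theorem gives $\mathbb P(x\in O)=0$ for $P_1$-almost every $x$. Lemma 4(ii) now yields
$$\mathbb P(x\in B_t^j)\le\gamma_t\qquad\text{for }P_1\text{-almost every }x,$$
where $\gamma_t\to0$ is $\theta_t$ plus the largest probability of a wrong selection over these $j$. Step 2, Lemma 4(ii) and bounded convergence also give $\mathbb E\,P_0(h^c\setminus B_t^{j^*})\to0$.

Take $s$ independent copies of $(B_t^0,\dots,B_t^k)$. This uses $st$ positives and $2st$ negatives. Let $M^j$ be the set of points lying in more than half of the copies of $B_t^j$. A union bound and Markov's inequality give, respectively,
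$$\mathbb E\,P_1(M^j)\le(4\gamma_t)^{s/2}\quad(j^*\le j\le k),\qquad \mathbb E\,P_0(h^c\setminus M^{j^*})\le2\,\mathbb E\,P_0(h^c\setminus B_t^{j^*}).\tag{1}$$

**Step 4: the new learner.** It suffices to define it for large $n$.

If $k=0$, then $j^*=0$. Take $t=\lceil\min(\omega_n,\sqrt n)\rceil$ and $s=\lfloor n/(2t)\rfloor$, and reject $M^0$. This learner is consistent by (1). Eventually $s\ge n/(8\omega_n)$ and $4\gamma_t\le e^{-16}$, so its false negative rate is at most $e^{-n/\omega_n}$.

If $k\ge1$, take $s=t=\lfloor n^{1/3}\rfloor$. Calibrate the regions
$$R_l=M^k\cup M^{k-1}\cup\dots\cup M^{k-l},\qquad0\le l\le k,$$
on the remaining $n-st$ positives. By Lemma 2 and (1), the false negative rate is at most
$$(4\gamma_t)^{s/2}+\frac{c_k}{n-st}=\frac{c_k+o(1)}n .$$
Moreover $\mathbb E\,P_1(R_{k-j^*})=o(1/n)$. With probability tending to one, $R_{k-j^*}$ therefore contains no calibration point, and the rejected region contains $M^{j^*}$. Consistency follows from (1). ∎

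### A.4 Proof of Theorem 1(b)

Replacing $\phi_m$ by $\sqrt{|\phi_m|}+1/m$, we may assume that $\phi_m>0$ and that $\alpha_m/\phi_m\to0$ for every admissible pair. Let $\mathcal A$ be a countable algebra generating the Borel sets of $\mathcal X$. Under any $P_0$, every Borel set can be approximated in measure by members of $\mathcal A$.

For a base $\lambda$, an integer $m$, a set $G\in\mathcal A$ and a rational $\varepsilon\in(0,1/25]$, put
$$\Psi(\mu)=\int\rho_m(Q_{\lambda,\mu},x)\,\mu(dx)+\beta_m(Q_{\lambda,\mu};G).$$
Call a set $D$ *good* if $\Psi(\mu)\le3\varepsilon$ for all empirical laws $\mu$ on $D$. Subsets of good sets are good. We identify a tuple with the set of its entries.

**Lemma 5.** *For all values of the anchors and all $v\ge4m$,*
$$P_0^v\{w\in G^v:\ w\text{ is good}\}\le v^m(24\varepsilon)^{v/2}.$$

*Proof.* For $y\in\mathcal X^m$, let $\bar\rho(y,x)$ be the probability of rejecting $x$ when the training positives are independent with laws $Q_{\lambda,\delta_{y_1}},\dots,Q_{\lambda,\delta_{y_m}}$. Then $\rho_m(Q_{\lambda,\mu},x)=\int\bar\rho(y,x)\,\mu^m(dy)$.

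If $w$ is good, apply this identity to its empirical law. By averaging, some index tuple $\iota\in[v]^m$ satisfies
$$\frac1v\sum_{i\le v}\bar\rho(w_\iota,w_i)+\int_G\bigl(1-\bar\rho(w_\iota,x)\bigr)P_0(dx)\le3\varepsilon .$$
The set $C=\{x\in G:\bar\rho(w_\iota,x)\le1/2\}$ depends on $w$ only through $w_\iota$. It has $P_0(C)\le6\varepsilon$, and it contains $w_i$ for all but $6\varepsilon v\le v/4$ indices $i$. So $w_i\in C$ for at least $v/2$ indices that do not occur in $\iota$.

For fixed $\iota$, conditioning on $w_\iota$ bounds the probability of this event by $2^v(6\varepsilon)^{v/2}$. Sum over $\iota$. ∎

Fix $(h,P_0)\in\mathcal M$, a law $P_1$ on $h$, and $\varepsilon$. Choose $G\in\mathcal A$ with $P_0(G\triangle h^c)\le\varepsilon$.

**Step 1: if $D_Z\subset h$, then $D_Z$ is good for some $(\lambda,m)$.** Every $Q\in\mathcal Q_Z$ has $\limsup\beta_m(Q;G)\le\varepsilon$ and $\alpha_m(Q)/\phi_m\to0$. Apply Lemma 1 twice, and then (B). We obtain a base $\lambda$ such that, for all large $m$,
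$$\beta_m(\cdot\,;G)\le2\varepsilon\quad\text{and}\quad\alpha_m\le\phi_m\qquad\text{on }K_\lambda .$$
Take such an $m$ with $\phi_m\le\varepsilon(1-|\lambda|)$. For $\mu$ on $D_Z$, the first term of $\Psi(\mu)$ is at most $\alpha_m(Q_{\lambda,\mu})/(1-|\lambda|)\le\varepsilon$. So $D_Z$ is good.

**Step 2: adjoining negatives.** Condition on $(Z_i)$, and take $(\lambda,m)$ from Step 1. Put
$$\pi_v=P_0^v\{w\in G^v:\ D_Z\cup w\text{ is good}\},\qquad\pi_0=1 .$$
Some $v\ge0$ has $\pi_{v+1}<5\sqrt\varepsilon\,\pi_v$. Otherwise $\pi_v\ge(25\varepsilon)^{v/2}$ for all $v$, contrary to Lemma 5. By Fubini's theorem, there is then a set of positive $P_0^v$-measure of tuples $w$ such that
$$D_Z\cup w\text{ is good},\qquad P_0\{x\in G:\ D_Z\cup w\cup\{x\}\text{ is good}\}<5\sqrt\varepsilon .$$
Almost surely, one of the successive blocks of length $v$ in $(W_i)$ lies in this set. If $v=0$, we use the empty block.

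Now consider the countably many certificates indexed by $(\lambda,m,G,\varepsilon,I)$, with $I$ a finite set of indices. A set $D$ passes if $D\cup\{W_i:i\in I\}$ is good. We have shown that, almost surely, $D_Z$ passes one of these certificates whose region satisfies
$$P_0(h^c\setminus O)\le\varepsilon+5\sqrt\varepsilon .\tag{2}$$

**Step 3: the new learner.** Enumerate these certificates and put $t=\lfloor\sqrt n\rfloor$. Let $R_0=\emptyset$. For $l\le t$, let $R_l$ be the union of the sets $\hat O_t$ of the accepted certificates among the first $l$. Calibrate on the other $n-t$ positives. By Lemma 2, the false negative rate is at most $c_t/(n-t)\le1/(n-\sqrt n)$ for every pair.

For consistency, condition on $S$, and let $i$ be the index of a passed certificate satisfying (2). By (A), with probability tending to one, the accepted certificates among the first $i$ are exactly the passed ones. Their regions are $P_1$-null. So the probability that some calibration point falls in one of their sets $\hat O_t$ is at most $in\theta_t\to0$.

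Hence, with probability tending to one, the rejected region contains the set $\hat O_t$ of the $i$th certificate. Lemma 4(ii) gives
$$\limsup_n\ \mathbb E\bigl[P_0(h^c\setminus R_{\hat l})\mid S\bigr]\le\varepsilon+5\sqrt\varepsilon\qquad\text{almost surely}.$$
Take expectations by the reverse Fatou lemma, and let $\varepsilon\to0$. This proves (b).

**The possible values of $\kappa$.** If $\kappa<1$, then $c_k\le\kappa<c_{k+1}$ for some $k$, and (a) gives a learner with constant at most $c_k$. If $1\le\kappa<\infty$, then (b) with $\phi_n=1/n$ gives a learner with constant at most $1$. ∎

### A.5 Proof of Theorem 2

**Lower bounds in (a).** Fix a consistent learner. Say that boxes $h_i\subset h$ *exhaust* $h$ if $P_0(h_i)>0$ and $0<P_0(h\setminus h_i)\to0$.

*Claim.* If the $h_i$ exhaust $h$ and every $\mathcal D(h_i)$ is $c_j$-hard, then $\mathcal D(h)$ is $c_{j+1}$-hard.

Let an open set $V\subset\mathcal D(h)$ contain the ball of radius $3\zeta$ about $Q_0$. Fix $N\ge1/\zeta$ and $r<c_{j+1}$. For large $i$, the conditional law $Q_0(\cdot\mid h_i)$ is within $\zeta$ of $Q_0$. Apply Lemma 3 to the open ball of radius $\zeta$ about this law in $\mathcal D(h_i)$, with $\eta<P_0(h\setminus h_i)$.

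Then $P_0(E\cap h)>0$, so we may take $\nu=P_0(\cdot\mid E\cap h)$. The resulting mixture lies in $V$ and has $m\alpha_m>r$ for some $m\ge N$. This proves the claim.

On $\mathbb N^d$, a box $\prod_i[0,b_i]$ with $j+1$ infinite endpoints is exhausted by such boxes with $j$ infinite endpoints. By induction, $\mathcal D(\mathbb N^d)$ is $c_d$-hard.

On $\mathbb R^d$, each box $[0,b]\times[0,1]^{d-1}$ with $0<b\le1$ is exhausted by smaller boxes of the same form. By induction, the sets $\mathcal D(h)$ of all these boxes are $c_j$-hard for every $j$, and hence $1$-hard. In both cases, Lemma 1 gives the assertion outside a meagre set.

**Upper bound on $\mathbb N^d$.** Let $p_i>0$ be the mass of the smallest value in the support of the $i$th marginal of $P_1$. Then $\mathbb E\,P_1(R_0)\le\sum_i(1-p_i)^{\lfloor\sqrt n\rfloor}=o(1/n)$. Lemma 2 gives $\limsup n\alpha_n\le c_d$.

Suppose that exactly $l$ marginals are bounded. With probability tending to one, the following all hold:

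- each $a_i$ is the true lower endpoint;
- $b_i$ is the true upper endpoint for each bounded marginal;
- the bounded marginals come first in the order $\sigma$.

Then $R_l$ is the complement of the smallest box carrying $P_1$. It almost surely contains no calibration point, so it is rejected. The learner is consistent.

**Upper bound on $\mathbb R^d$.** Exchangeability gives $\alpha_n\le1/(n-\lfloor\sqrt n\rfloor+1)$. In the $\arctan$ coordinates, the estimated box lies inside the smallest box carrying $P_1$, and converges to it almost surely in Hausdorff distance. So the largest distance from a remaining positive to the estimated box tends to $0$. A point outside a box carrying $P_1$ is at positive distance from that box, and is eventually rejected.

**(b)** Reject $x$ if an observed negative lies between $x$ and the first positive, endpoints included. Almost surely, no point of $h$ is rejected. A new negative is accepted only if it is strictly the closest to $h$ among the negatives on its side. By exchangeability, this has probability at most $2/(N_0(n)+1)$.

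**(c)** Suppose that $\kappa<\infty$, and fix a consistent learner with rate $O(1/n)$. Draw the $Z_i$ independently from $P_0$, and take $h=D_Z$, $G=\mathcal X$ and $\varepsilon=1/25$. Step 1 of Section A.4 is deterministic. It shows that, for every realization, $D_Z$ is good for some $(\lambda,m)$.

Now fix $(\lambda,m)$, and condition on the finitely many $Z_i$ with $\lambda_i>0$. The others are i.i.d. with law $P_0$. Lemma 5 with $v\to\infty$ shows that $D_Z$ is good with probability $0$. There are countably many pairs $(\lambda,m)$, so this is a contradiction. ∎

### A.6 Proofs of Proposition 3 and the remarks

**Proposition 3.** Let $f_m(Q)=\mathbb P_Q\bigl(mQ(\hat g_m=0)>u\bigr)$, where $\mathbb P_Q$ indicates training positives with law $Q$. If $\|Q'-Q\|\le\zeta$, then
$$f_m(Q')\ge\mathbb P_Q\bigl(mQ(\hat g_m=0)>u+m\zeta\bigr)-m\zeta .$$
So $f_m$ is lower semicontinuous.

Let boxes $h_i$ exhaust $h_*$, and let $V\subset\mathcal D(h_*)$ be nonempty and open. Choose $i$ and $Q\in V\cap\mathcal D(h_i)$. Put $\nu=P_0(\cdot\mid h_*\setminus h_i)$ and fix $u'>u$. For large $m$, the law $Q_m=(1-u'/m)Q+(u'/m)\nu$ lies in $V$. Consistency at $Q$ gives
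$$f_m(Q_m)\ge(1-u'/m)^m\ \mathbb P_Q\bigl(\nu(\hat g_m=0)>u/u'\bigr)\longrightarrow e^{-u'} .$$
Let $u'\downarrow u$. By Lemma 1, the set where $\limsup f_m<e^{-u}$ is meagre. Take the union over rational $u$, and use monotonicity for the other values. ∎

**Remark 1.** Train the learner on $\lfloor n/2\rfloor$ positives, and let $R_1$ be its rejected region. Calibrate $\emptyset\subset R_1$ on the other $n'$ positives. The variable $T=n'P_1(R_1)$ tends to $0$ in probability. So $R_1$ is retained with probability tending to one, and consistency is preserved. The new false negative rate is at most $\mathbb E[Te^{-T}]/n'=o(1/n)$. Apply Theorem 1(a). ∎

**Remark 2.** We may assume that $\alpha_n(Q)\to0$ for every $Q$, since otherwise the lower bound is immediate. Suppose that $Q\in\mathcal D(h)$ has $dQ/dP_0>0$ almost everywhere on $h$. Then $\alpha_n(Q)\to0$ implies $\beta_n(Q;h)\to P_0(h)$. The weaker condition therefore gives $\beta_n(Q;h^c)\to0$.

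These laws are dense in $\mathcal D(h)$, by mixing with $P_0(\cdot\mid h)$. They form a $G_\delta$ set, because $Q\mapsto P_0(dQ/dP_0>0)$ is lower semicontinuous. Their complement is thus meagre, which is all that Lemma 3 requires in Section A.5. ∎
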